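# A Logarithmic Acceleration and a Square-Root Barrier for Memoryless Mann-type Algorithms

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study how much a Mann-type algorithm can gain by combining three or more vectors when it keeps no vector from earlier steps. First, we give a three-vector algorithm with random real weights. For every nonexpansive mapping with a fixed point in a Hilbert space, its smallest residual in $N$ steps is $O(1/\sqrt{N\log N})$ in expectation. Neither two vectors nor convex weights on three vectors can achieve this order. The same rate holds for monotone Lipschitz variational inequalities. Second, we construct one firmly nonexpansive mapping on which every bounded memoryless sequence, from a given starting point, eventually has residual at least $c/(\sqrt n\log^8n)$. This bound allows any fixed number of evaluations per step, made with bounded inner coefficients and at separated nodes. The outer weights are arbitrary and may be chosen with complete knowledge of the mapping.

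**Keywords:** Mann-type algorithm; acceleration; lower bound; fixed point problem; variational inequality problem

**MSC:** 47H05; 47H09; 47J25; 65K15

## 1. Introduction

Throughout, $H$ is a real Hilbert space. Suppose that $U:H\to H$ is nonexpansive and that its fixed point set $Fix(U)$ is nonempty. The iteration of Mann [13],
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nUx_n, \tag{1.1}$$
chooses the next point on a segment. For $\alpha_n=1/2$, the residual $\|x_n-Ux_n\|$ is $O(1/\sqrt n)$.

Next, let $C\subseteq H$ be nonempty, closed and convex, and let $F:H\to H$ be monotone and $L$-Lipschitz. We write $VI(C,F)$ for the set of $p\in C$ such that $\langle Fp,x-p\rangle\ge0$ for all $x\in C$. Korpelevich [9] approximated such points by iterating the extragradient mapping
$$Sx=P_C\big(x-\tau F P_C(x-\tau Fx)\big), \tag{1.2}$$
where $P_C$ is the metric projection. Tseng [22] found a variant with only one projection.

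Thong and Hieu [20] combined Tseng's step with (1.1) and an inertial term. In 2022, Thammasiri and Ungchittrakool [19] replaced their segment by a triangle:
$$x_{n+1}=\gamma_nw_n+\beta_nz_n+\alpha_nUz_n,\qquad \alpha_n+\beta_n+\gamma_n=1. \tag{1.3}$$
Here $w_n$ is an inertial extrapolation of $x_n$, and $z_n$ is Tseng's step from $w_n$. For suitable nonnegative weights, they proved weak convergence to a point of $Fix(U)\cap VI(C,F)$. They also argued, from figures and experiments, that three vectors should perform better than two.

We ask how much the additional vector can improve the rate of convergence. To isolate its effect, we omit inertia and treat the two problems separately. The resulting methods are *memoryless*: only one vector passes from each step to the next.

With memory, the answer is known. An anchor [11] or a corrected momentum term [3] gives the rate $O(1/n)$, which is optimal in the worst case [15]. Without memory, step sizes alone improve the exponent of gradient descent for smooth convex functions [1]. They also give optimal or nearly optimal rates for unconstrained biaffine min-max problems [17, 24]. Wu, Zheng, Cai and Luo [24] ask whether such acceleration extends to general monotone problems. The closest lower bounds known to us [6, 7, 12] concern coefficients fixed in advance.

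We prove two complementary results.

- **Three vectors do accelerate** (Theorem 3.1 and its corollaries). Random weights, with $\beta_n$ occasionally negative, give the expected best residual $O(1/\sqrt{N\log N})$ for both problems. To our knowledge, this is the first improvement of the worst-case order $N^{-1/2}$ by a memoryless method for general nonexpansive mappings.
- **The gain is at most a power of a logarithm** (Theorem 3.5 and Corollary 3.6). This holds for bounded sequences formed by the steps of Definition 2.1. The mapping is chosen before the weights, so the bound covers adaptive weights, random weights and exact searches.

For affine mappings, three vectors reach the order $1/N$ with bounded iterates (Example 4.2). The barrier therefore needs a nonlinear construction.

## 2. Preliminaries

A mapping $U$ is *firmly nonexpansive* if $G=I-U$ satisfies $\langle Gx-Gy,x-y\rangle\ge\|Gx-Gy\|^2$ for all $x,y$. We say that $I-U$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Ux_n\to0$ imply $Ux=x$.

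**Definition 2.1.** Let $G=I-U$ and $k\ge1$. A *$k$-stage step* from $x$ to $x^+$ has the form
$$y_l=x-\sum_{l'<l}t_{ll'}Gy_{l'}\quad(1\le l\le k),\qquad x^+=x-\sum_{l=1}^kc_lGy_l,$$
with real coefficients. Put $t_l=\sum_{l'}t_{ll'}$, $A=\sum_lc_l$ and $|c|=\sum_l|c_l|$. Call $t_l$ the *node* of stage $l$, and call that stage *used* if $c_l\ne0$. We require:

1. $\sum_{l'}|t_{ll'}|\le k$ for every $l$;
2. if $|c|>k$, the nodes of any two used stages differ by at least $1/k$.

The weights $c_l$ are not bounded, and all coefficients may change from step to step in any way.

Every point in the affine hull of $x,Ux,\dots,U^kx$ is reached by a $k$-stage step. This includes the cycled polynomial extrapolation methods of [18, 23]. The definition also includes (1.3) with no inertia, $C=H$ and $F=I-U$. It includes unconstrained extragradient steps with a bounded prediction step size and an arbitrary correction step size.

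**Lemma 2.2.** [14] *Let $Z\subseteq H$ be nonempty. If $\|x_n-p\|$ converges for each $p\in Z$, and all weak sequential cluster points of $\{x_n\}$ lie in $Z$, then $\{x_n\}$ converges weakly to a point of $Z$.*

**Lemma 2.3.** [16] *Every separable real Hilbert space $X$ admits a mapping $\varphi:X\to\ell^2$ with $\langle\varphi(\xi),\varphi(\xi')\rangle=e^{-\|\xi-\xi'\|^2/2}$.*

Such a mapping is $1$-Lipschitz and takes values in the unit sphere. If at most $k$ points $\xi^l$ have pairwise distances at least $2k$, their images have Gram matrix at least $\frac12I$. Hence
$$\Big\|\sum_lc_l\varphi(\xi^l)\Big\|\ge\frac1{2k}\sum_l|c_l|. \tag{2.1}$$

**Lemma 2.4.** [4, Section 5.2] *There are an infinite-dimensional separable real Hilbert space $E$ and a bilinear mapping $(\psi,u)\mapsto\psi\cdot u$ from $(\ell^2\oplus\ell^2)\times E$ to $E$ such that*
$$\|\psi\cdot u\|=\|\psi\|\|u\|,\qquad\langle\psi\cdot u,u\rangle=0.$$

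Indeed, take the antisymmetric Fock space and the difference of the creation and annihilation operators of $\psi$. This difference is skew, with square $-\|\psi\|^2I$. We fix $E$ and a skew linear isometry $Q$ of $E$, for instance multiplication by a unit vector $\psi$.

**Lemma 2.5.** [2] *There is a Lipschitz retraction of the unit ball of $E$ onto its unit sphere. Consequently, there is an $L_0$-Lipschitz mapping $\Theta$ from $E$ to the unit sphere such that $\Theta(u)=u/\|u\|$ whenever $\|u\|\ge1$.*

## 3. Main Results

### 3.1. Acceleration by a third vector

Let $S:H\to H$ have a fixed point, and let $\kappa\ge1$. We use the following conditions.

**(C1)** $\|Sx-p\|^2\le\|x-p\|^2-\kappa^{-1}\|x-Sx\|^2$ for all $x\in H$ and $p\in Fix(S)$.

**(C2)** There is a function $e:H\to[0,\infty)$ such that, for all $x\in H$,
$$e(Sx)+\|x-2Sx+S^2x\|^2\le e(x)\le\kappa\|x-Sx\|^2.$$

Write $\eta_\ell=1+\frac12+\dots+\frac1\ell$. Starting from $x_0\in H$ and $\ell_0=1$, define
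$$
\begin{cases}
(\alpha_n,\ell_{n+1})=\begin{cases}\big((\ell_n+1)\eta_{\ell_n}/(4\kappa),\ 1\big)&\text{with probability }1/(\ell_n+1),\\ (0,\ \ell_n+1)&\text{otherwise},\end{cases}\\
z_n=Sx_n,\\
x_{n+1}=\alpha_nx_n+(1-2\alpha_n)z_n+\alpha_nSz_n.
\end{cases}\tag{3.1}
$$
The probabilities are conditional on the past. Thus the algorithm iterates $S$ and occasionally takes a long step along a second difference. Extrapolation along second differences is classical (see [23]), and power-law step sizes were used for biaffine problems in [24].

**Theorem 3.1.** *Assume (C1) and (C2), and let $R=\operatorname{dist}(x_0,Fix(S))$. There is an absolute constant $C_0$ such that (3.1) satisfies*
$$\mathbb E\min_{0\le n<N}\|x_n-Sx_n\|^2\le\frac{C_0\kappa R^2}{N\log N},\qquad N\ge2. \tag{3.2}$$
*The sequence $\{x_n\}$ is almost surely bounded. If $H$ is separable and $I-S$ is demiclosed at zero, then it almost surely converges weakly to a fixed point of $S$.*

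*Proof.* Fix $p\in Fix(S)$, and put $q(x)=\|x-Sx\|^2$ and $h(x)=\langle x-Sx,x-p\rangle$. Then
$$2h(x)=\|x-p\|^2-\|Sx-p\|^2+q(x),$$
so (C1) gives
$$0\le h(x)/\kappa\le\|x-p\|^2-\|Sx-p\|^2\le2h(x). \tag{3.3}$$
Set $a_0=b_0=0$ and, for $\ell\ge1$,
$$a_\ell=\frac{\eta_\ell}{4\kappa\ell},\qquad b_\ell=\Big(1+\frac1\ell\Big)\frac{\eta_\ell^2}{16\kappa^2}.$$
Define
$$\mathcal E_n=\|x_n-p\|^2+\ell_n\big(2a_{\ell_n-1}h(x_n)+b_{\ell_n-1}e(x_n)\big).$$
Each $\mathcal E_n$ is nonnegative and takes finitely many values. Let $\mathbb E_n$ denote expectation conditional on the first $n$ steps.

**Claim 1.**
$$\mathbb E_n\mathcal E_{n+1}\le\mathcal E_n-\frac{h(x_n)}{2\kappa}-\frac{\eta_{\ell_n}q(x_n)}{4\kappa}. \tag{3.4}$$

Write $x=x_n$, $z=Sx$, $\ell=\ell_n$ and $d=x-2z+Sz$. For every real $\alpha$,
$$\|z+\alpha d-p\|^2=\|z-p\|^2+2\alpha\big(h(x)-q(x)-h(z)\big)+\alpha^2\|d\|^2.$$
The nonzero weight $\alpha$ in (3.1) satisfies $\alpha/(\ell+1)=\ell a_\ell$ and $\alpha^2/(\ell+1)=\ell b_\ell$. When the two outcomes are averaged, the terms containing $h(z)$ cancel:
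$$\mathbb E_n\mathcal E_{n+1}=\|z-p\|^2+2\ell a_\ell\big(h(x)-q(x)\big)+\ell b_\ell\big(\|d\|^2+e(z)\big).$$
By (C2) and (3.3),
$$\mathcal E_n-\mathbb E_n\mathcal E_{n+1}\ge\Big(\frac1\kappa+2\ell(a_{\ell-1}-a_\ell)\Big)h(x)+2\ell a_\ell q(x)-\ell(b_\ell-b_{\ell-1})e(x).$$
Since $a_1=1/(4\kappa)$ and $\{a_\ell\}_{\ell\ge1}$ decreases, the coefficient of $h(x)$ is at least $1/(2\kappa)$. With $\eta_0=0$, we also have
$$b_\ell-b_{\ell-1}\le\frac{2(\eta_\ell^2-\eta_{\ell-1}^2)}{16\kappa^2}\le\frac{a_\ell}\kappa .$$
Now $0\le e\le\kappa q$ gives (3.4).

**Claim 2.** Inequality (3.2) holds.

Sum (3.4) and take the infimum over $p$ to obtain
$$\mathbb E\sum_{n\ge0}\eta_{\ell_n}q(x_n)\le4\kappa R^2. \tag{3.5}$$
The times at which $\ell_n=1$ divide the iteration into blocks. Their lengths $T_i$ are independent, with $\mathbb P(T_i\ge\ell)=1/\ell$. Thus $\mathbb E\min(T_i,m)=\eta_m$.

Put $m=\lceil N^{1/4}\rceil$, $m'=\lfloor N^{1/40}\rfloor$ and $\nu=\lceil2N/\eta_m\rceil$. Let
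$$X=\sum_{i\le\nu}\min(T_i,m),\qquad X'=\sum_{i\le\nu}\min(T_i,m').$$
For large $N$, we have $\nu\le N$, $\mathbb EX\ge2N$ and $\mathbb EX'=(\frac15+o(1))N\le N/4$. By Hoeffding's inequality [8], $X\ge N$ and $X'\le N/2$ outside an event of probability at most $2\exp(-c\sqrt N)$, where $c>0$ is absolute.

Outside that event, the first $\nu$ blocks cover all times $n<N$, and at least half of these times have $\ell_n>m'$. Therefore
$$\sum_{n<N}\eta_{\ell_n}\ge\frac{N\log N}{80}.$$
On the exceptional event, we use $q(x_0)\le\kappa R^2$. Together with (3.5), this proves (3.2) for large $N$. Enlarging $C_0$ covers the remaining values.

**Claim 3.** The assertions on boundedness and convergence hold.

By (3.4), $\mathcal E_n$ is a nonnegative supermartingale. Almost surely it converges, and both $\sum h(x_n)$ and $\sum q(x_n)$ are finite. In particular, $\{x_n\}$ is bounded and $x_n-Sx_n\to0$.

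All blocks are finite almost surely, and $\mathcal E_n=\|x_n-p\|^2$ at the start of each. By (3.3), the variation of $\|x_n-p\|^2$ within a block is at most twice the sum of $h(x_n)$ over that block. This tends to zero, so $\|x_n-p\|$ converges almost surely.

If $H$ is separable, the convergence holds simultaneously for a countable dense set of $p\in Fix(S)$, and hence for all such $p$. Demiclosedness and Lemma 2.2 complete the proof. ∎

**Corollary 3.2.** *If $U$ is nonexpansive and has a fixed point, then Theorem 3.1 applies to $S=(I+U)/2$ with $\kappa=1$, and $I-S$ is demiclosed at zero.*

*Proof.* The mapping $S$ is firmly nonexpansive, that is,
$$\|Sx-Sy\|^2+\|(x-Sx)-(y-Sy)\|^2\le\|x-y\|^2.$$
Taking $y=p$ gives (C1). Taking $y=Sx$ gives (C2) with $e(x)=\|x-Sx\|^2$. Demiclosedness is standard for nonexpansive mappings. ∎

**Corollary 3.3.** *Let $F$ be monotone and $L$-Lipschitz, let $VI(C,F)\ne\emptyset$, and let $0<\tau L\le1/2$. Then Theorem 3.1 applies to the mapping (1.2) with $\kappa=10$. Moreover, $Fix(S)=VI(C,F)$, the mapping $I-S$ is demiclosed at zero, and*
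$$\|x-P_C(x-\tau Fx)\|\le2\|x-Sx\|.$$

*Proof.* Put $y=P_C(x-\tau Fx)$ and
$$f=x-y,\qquad g=x-Sx,\qquad w=g+\tau(FSx-Fy).$$
Then $w\in\tau FSx+N_C(Sx)$, where $N_C$ is the normal cone. The Lipschitz bounds give
$$\|f-g\|\le\tfrac12\|f\|\le\|g\|,\qquad\|w-g\|\le\tfrac12\|f-g\|. \tag{3.6}$$
This proves the residual comparison and identifies $Fix(S)$. Demiclosedness follows from (3.6), because the graph of the maximal monotone operator $\tau F+N_C$ is sequentially weak-strong closed.

Condition (C1) follows from the standard extragradient estimate [9]
$$\|Sx-p\|^2\le\|x-p\|^2-(1-\tau L)\big(\|x-y\|^2+\|y-Sx\|^2\big).$$

For (C2), we use the argument for monotonicity of the residual from [5, 21]. Let $x'=Sx$ and $x''=Sx'$, and let $y',f',g',w'$ be the corresponding quantities at $x'$. The normal cone inclusions give
$$\langle w-\tau Fx',x'-y'\rangle\ge0,\quad\langle f'-\tau Fx',y'-x''\rangle\ge0,\quad\langle w'-\tau Fx'',x''-x'\rangle\ge0.$$
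Adding them and using monotonicity of $F$, we get $\langle w',g'\rangle\le\langle w,f'\rangle+\langle f',g'-f'\rangle$. Equivalently,
$$\|w'\|^2\le\|w\|^2-\|w-f'\|^2-\|f'-g'\|^2+\|w'-g'\|^2.$$
Define $e(x)=4\|w\|^2+\|f-g\|^2$. By (3.6), $e(x)\le10\|g\|^2$ and
$$e(x)-e(x')\ge4\|g-w\|^2+4\|w-f'\|^2+2\|f'-g'\|^2\ge\|g-g'\|^2.$$
The last step is the Cauchy–Schwarz inequality. This is (C2). ∎

### 3.2. The limit of acceleration

The hard mapping will consist of many slowly rotating components, called *cells*. A step that damps a rotation quickly must have large weights that nearly cancel. We arrange that each such step produces a larger rotating cell, so that too many of them in succession force the iterates far away.

The next lemma supplies this effect from every starting state. Let $\mathbf E=\ell^2(\mathbb N;E)$. The cells of $u\in\mathbf E$ are its coordinates $u_i\in E$.

**Lemma 3.4.** *For every $k$ there is $\lambda\in(0,1/4]$ such that, for every separable real Hilbert space $X$, some mapping $v:\mathbf E\times X\to\mathbf E$ has the following properties.*

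1. *$\|v_i(u,\xi)\|\le1$, and $v_i(u,\xi)=u_i/\|u_i\|$ if $\|u_i\|\ge1$.*
2. *For any two arguments, $2\langle\Delta v,\Delta u\rangle\ge\|\Delta v\|^2-\|\Delta\xi\|^2$, where $\Delta$ denotes the difference between the two values.*
3. *Let $\Omega$ be a linear operator on $E$ with $\|\Omega\|\le\lambda^3$, applied to each cell. Take coefficients as in Definition 2.1, with $|c|>k$ and $|A|\le\lambda|c|$. Take $u\in\mathbf E$ and $\xi^1,\dots,\xi^k\in X$, where the points $\xi^l$ of the used stages have pairwise distances at least $2k$. Define*
$$u^l=u-\sum_{l'<l}t_{ll'}g^{l'},\qquad g^l=\Omega u^l+\lambda v(u^l,\xi^l).$$
*Then some index $i$ satisfies $\|u_i\|\le1$ and $\|\sum_lc_lg_i^l\|\ge\lambda^3|c|$.*

*Proof.* Set $\delta=2^{-14}k^{-4}$ and $\rho=\lambda/(32k^2)$. We take $\lambda$ sufficiently small in terms of $k$. Constants in $O(\cdot)$ depend on $k$ but not on $\lambda$.

Let $\pi_i$ be the projection of $u_i$ onto the unit ball of $E$, and let $a_i=\|\pi_i\|$. Put
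$$d(u)=\inf_i|a_i-\tfrac12|,\qquad i(u)=\min\{i:a_i<\tfrac12\}.$$
Let $w_i=d(u)$ for $i=i(u)$, and $w_i=0$ otherwise. Using Lemma 2.3 for both $X$ and $\mathbb R$, define
$$\psi_i=(1-a_i)\Big(w_i\varphi(\xi),\ a_i\varphi(8k^2a_i/\lambda)\Big),\qquad f_i=\rho\,\psi_i\cdot\Theta(\pi_i/\delta),\qquad v_i=\pi_i+f_i.$$
These sequences are square summable. Since $\|\psi_i\|\le\min\{1,2(1-a_i)\}$, property (1) holds.

*Proof of (2).* First, $\|\Delta w\|\le\|\Delta\pi\|$. This is clear if $i(u)=i(u')$. Otherwise, at the smaller of these two indices, $1/2$ lies between $a_i$ and $a_i'$. Then $d(u)+d(u')\le|a_i-a_i'|$, which gives the same bound.

The product rule for Lipschitz estimates now gives
$$\|\Delta\psi\|\le(4+8k^2/\lambda)\|\Delta\pi\|+\|\Delta\xi\|.$$
For small $\lambda$, it follows that
$$\|\Delta f\|\le\rho\Big(\|\Delta\psi\|+\frac{L_0}\delta\|\Delta\pi\|\Big)\le\tfrac12\|\Delta\pi\|+\tfrac12\|\Delta\xi\|.$$
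If $u_i-\pi_i\ne0$, this vector is an outward normal to the unit ball at $v_i$. By (1), therefore, $\langle\Delta v,\Delta u-\Delta\pi\rangle\ge0$. Hence
$$2\langle\Delta v,\Delta u\rangle\ge2\langle\Delta v,\Delta\pi\rangle=\|\Delta v\|^2+\|\Delta\pi\|^2-\|\Delta f\|^2\ge\|\Delta v\|^2-\|\Delta\xi\|^2.$$

*Proof of (3).* A superscript $l$ marks a quantity evaluated at $(u^l,\xi^l)$. Induction on $l$ gives $\|u_i^l-u_i\|\le2k\lambda\max\{1,\|u_i\|\}$. In particular, $a_i^l=a_i+O(\lambda)$ uniformly in $i$.

Consider a cell with $\|u_i\|<5/8$. All its stage values have norm less than $3/4$, and $g_i^l=\lambda u_i+O(\lambda^2)$. Substituting this into the definitions gives
$$u_i^l=(1-\lambda t_l)u_i+O(\lambda^2), \tag{3.7}$$
$$g_i^l=\lambda(1-\lambda t_l)u_i+\lambda\rho\,\psi_i^l\cdot\Theta(u_i/\delta)+O(\lambda^3). \tag{3.8}$$
We claim that one such cell satisfies
$$\Big\|\sum_lc_l\psi_i^l\Big\|\ge\frac{|c|}{128k}. \tag{3.9}$$

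If $d(u)\ge1/8$, choose $i=i(u)$. At every stage, $i(u^l)=i$ and $d(u^l)\ge1/16$, so $(1-a_i^l)w_i^l\ge1/64$. Applying (2.1) to the first component of $\psi_i^l$ gives (3.9).

If $d(u)<1/8$, choose $i$ with $3/8<a_i<5/8$. By (3.7) and the separation of the nodes, the numbers $a_i^l$ of the used stages differ pairwise by at least $\lambda/(4k)$. Also, $(1-a_i^l)a_i^l\ge1/64$. Applying (2.1) to the second component gives (3.9).

For the chosen cell, (3.8) yields
$$\sum_lc_lg_i^l=\beta u_i+\zeta+O(\lambda^3|c|),\qquad\zeta=\lambda\rho\Big(\sum_lc_l\psi_i^l\Big)\cdot\Theta(u_i/\delta).$$
Here $\beta=\lambda A-\lambda^2\sum_lc_lt_l$, so $|\beta|\le2k\lambda^2|c|$. By (3.9), $\|\zeta\|\ge2^{-12}k^{-3}\lambda^2|c|$.

If $\|u_i\|\ge\delta$, then $\zeta\perp u_i$ by Lemmas 2.4 and 2.5. If $\|u_i\|<\delta$, then $\|\beta u_i\|\le\|\zeta\|/2$. In both cases,
$$\Big\|\sum_lc_lg_i^l\Big\|\ge\big(2^{-13}k^{-3}\lambda^2-O(\lambda^3)\big)|c|\ge\lambda^3|c|. \qquad∎$$

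**Theorem 3.5.** *For every $k\ge1$ there is $\mu_k>0$ with the following property. For all $N\ge2$ and $\Lambda\ge1$, there are a firmly nonexpansive mapping $U$ on $\ell^2$, with a unique fixed point $x^*$, and a point $x_0$ with $\|x_0-x^*\|=1$, such that every sequence $x_0,\dots,x_N$ of $k$-stage steps with $\max_n\|x_n-x^*\|\le\Lambda$ satisfies*
$$\min_{0\le n\le N}\|x_n-Ux_n\|\ge\frac{\mu_k}{\sqrt N\,\log^7(\Lambda N)}.$$

*Proof.* Take $\lambda$ from Lemma 3.4, and let $\Gamma$ be sufficiently large in terms of $k$. Constants in $O(\cdot)$ may now depend on $k$ and $\lambda$, but not on $\Gamma$, $N$ or $\Lambda$. Put
$$J=\lceil\log_2N\rceil,\qquad D=\lceil\log_2(2\Gamma\Lambda N)\rceil,\qquad K=\Gamma D^2,\qquad M=(\Gamma KD)^2.$$
For $0\le j\le J$ and $0\le m<D$, put
$$B_j=2^jM^2,\qquad\omega_j=(KB_j)^{-1/2},\qquad\sigma_j=M\omega_j^2,\qquad\varepsilon_m=2^m/B_J.$$
Then $J<D$ and $M\omega_j\le\Gamma^{-1/2}$. In particular, $\sigma_j\le\omega_j\le\lambda^3/2$.

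Let $H$ be the direct sum of copies of $\mathbf E$ indexed by $(j,m)$. It is isometric to $\ell^2$. A cell in the block $x_{jm}$ is said to have *level* $j$ and *scale* $m$. Define $(\Sigma x)_{jm}=\sqrt{\sigma_j}\,x_{jm}$, and use Lemma 3.4 with $X=H$ to set
$$(\Omega x)_{jm}=(\sigma_j+\omega_jQ)x_{jm},\qquad(Vx)_{jm}=\lambda\varepsilon_m\,v\Big(\frac{x_{jm}}{\varepsilon_m},\frac{\Sigma x}{D\varepsilon_m}\Big).$$
Let $G=\Omega+V$ and $U=I-G$. We divide the argument into four claims.

**Claim 1.** The mapping $U$ is firmly nonexpansive and has a unique fixed point $x^*$. Every cell of $x^*$ of scale $m$ has norm less than $\varepsilon_m$.

Summing Lemma 3.4(2) over the at most $D^2$ blocks gives
$$2\langle\Delta V,\Delta x\rangle\ge\lambda^{-1}\|\Delta V\|^2-\lambda\|\Sigma\Delta x\|^2.$$
Also, $\langle\Omega x,x\rangle=\|\Sigma x\|^2$ and $\|\Omega x\|^2\le(2/M)\|\Sigma x\|^2$. Therefore
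$$\langle\Delta G,\Delta x\rangle\ge\tfrac12\|\Sigma\Delta x\|^2+2\|\Delta V\|^2\ge2\|\Omega\Delta x\|^2+2\|\Delta V\|^2\ge\|\Delta G\|^2.$$
Thus $U$ is firmly nonexpansive. The operator $G$ is Lipschitz and strongly monotone, so it has a unique zero. If a cell $u$ of $x$ has scale $m$ and $\|u\|\ge\varepsilon_m$, then the corresponding cell of $Gx$ has positive inner product with $u$, by Lemma 3.4(1). This proves Claim 1.

Call a cell $u$ of level $j$ and scale $m$

- *strong* if $\|u\|\ge\lambda^3B_j\varepsilon_m/2$;
- *live* if $\|u\|\ge\lambda^3B_j\varepsilon_m/4$.

Since $\sigma_jB_j=M/K\ge4/\lambda^3$, a live cell satisfies
$$\varepsilon_m\le\sigma_j\|u\|\le\|u\|/2. \tag{3.10}$$
By Claim 1, if $\|x-x^*\|\le\Lambda$, every live cell of $x$ has norm at most $2\Lambda$.

Obtain $x_0$ from $x^*$ by adding a unit vector to one cell of level $J$ and scale $0$, choosing its sign so that the new cell has norm at least $1$. This cell is strong.

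Define the *size* of a step to be $s=|c|$ if $|A|\le\lambda|c|$, and $s=0$ otherwise.

**Claim 2.** Suppose that $x$ has a live cell $u$ of level $j$ and norm $r$. Then $\|Gx\|\ge\omega_jr$. After a step of size $s$, that cell satisfies
$$\|u^+\|\ge\big(1-C_1(M^2+s)\omega_j^2\big)r, \tag{3.11}$$
where $C_1$ depends only on $k$. If $|c|>k$, any two used stages satisfy
$$\|\Sigma(y_l-y_{l'})\|\ge\frac{\Gamma Dr}{2kB_j}. \tag{3.12}$$

Write $\omega=\omega_j$ and $\sigma=\sigma_j$. Let $u^l$ and $g^l$ be the corresponding cells of $y_l$ and $Gy_l$. By (3.10) and induction, $\|g^l\|\le5\omega r$ and $\|u^l-u\|\le5k\omega r\le r/2$. Hence $\|u^l\|\ge\varepsilon_m$, and
$$g^l=(\sigma+\omega Q)u^l+\lambda\varepsilon_m\frac{u^l}{\|u^l\|}.$$
Since $u^1=u$ and $\varepsilon_m/r\le\sigma\le\omega$, we obtain
$$g^1=\omega Qu+\theta u\quad\text{with }0\le\theta\le2M\omega^2,\qquad g^l=g^1+O(\omega^2r). \tag{3.13}$$
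In particular, $\|Gx\|\ge\|g^1\|\ge\omega r$.

It also follows that $u^l=u-t_l\omega Qu+O(M\omega^2r)$. Because $M\omega$ is small, separated nodes give $\|u^l-u^{l'}\|\ge\omega r/(2k)$. Multiplying by $\sqrt\sigma$ and using $\sqrt\sigma\,\omega=\Gamma D/B_j$ proves (3.12).

Finally, (3.13) gives $u^+=u-Ag^1+O(|c|\omega^2r)$. When $|A|>\lambda|c|$, we absorb the error into the vector multiplied by $A$. In either case,
$$u^+=u-A\tilde g+O(s\omega^2r),\qquad\tilde g=\omega Qu+O(M\omega^2r).$$
Whatever the value of $A$,
$$\|u-A\tilde g\|^2\ge r^2-\frac{\langle u,\tilde g\rangle^2}{\|\tilde g\|^2}\ge\big(1-O(M^2\omega^2)\big)r^2.$$
This proves (3.11).

Call a step *$j$-large* if its size is at least $B_j$.

**Claim 3.** Consider a $j$-large step from a point $x$ with $\|x-x^*\|\le\Lambda$.

(a) If $x$ has a live cell of level $J$ and norm at least $1/2$, then $x^+$ has a strong cell of level $j$.

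(b) If $x$ has a live cell of level $j$ and norm $r$, then $x^+$ has a strong cell of level $j$ and norm at least $4r$.

Suppose that $x$ has a live cell of some level $j'$ and norm $r$. Let $m$ be any scale with
$$\varepsilon_m\le\frac{\Gamma r}{4k^2B_{j'}}. \tag{3.14}$$
By (3.12), the points $\Sigma y_l/(D\varepsilon_m)$ of the used stages have pairwise distances at least $2k$. Apply Lemma 3.4(3) to $x_{jm}/\varepsilon_m$. It shows that some cell of $x^+_{jm}$ has norm at least
$$(\lambda^3|c|-1)\varepsilon_m\ge\lambda^3B_j\varepsilon_m/2.$$
This cell is strong.

For (a), take $j'=J$ and $m=0$. Condition (3.14) holds when $\Gamma\ge8k^2$.

For (b), take $j'=j$ and $\Gamma\ge64k^2/\lambda^3$. Since $\lambda^3B_j\varepsilon_0/4\le r\le2\Lambda$, the right side of (3.14) lies in $[\varepsilon_0,2^D\varepsilon_0)$. For the largest admissible $m$, the number $\varepsilon_m$ is therefore at least half of that right side. The new cell has norm at least $\lambda^3\Gamma r/(16k^2)\ge4r$.

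**Claim 4.** Each of $x_0,\dots,x_N$ has a live cell of level $J$ and norm at least $1/2$.

Let $s_t$ be the size of the step from $x_t$, and call $C_1(M^2+s_t)\omega_j^2$ its *loss at level $j$*. By (3.11), a strong cell of level $j$ keeps at least half its norm, and stays live, through any consecutive steps whose total loss is at most $1/2$.

For $0\le n\le N$, put
$$Y_j(n)=\sum_{t<n,\ s_t<B_j}(M^2+s_t).$$
We prove by induction on $n$ that
$$C_1\omega_J^2Y_J(n)\le\tfrac12. \tag{3.15}$$
This inequality implies the assertion for $x_0,\dots,x_n$. Indeed, we begin with a strong cell of norm at least $1$. It keeps half its norm until the next $J$-large step. Claim 3(b) then supplies another strong cell of norm at least $1$, and the argument repeats.

Inequality (3.15) is trivial for $n=0$. Assume it for $n-1$, so that Claim 3(a) applies at all times $t<n$. Write $Y_j=Y_j(n)$, and let $n_j$ be the number of $j$-large steps at these times.

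List those steps in order. Cut the list between two consecutive members whenever the intervening steps have total loss greater than $1/2$ at level $j$. This produces at most $1+2C_1\omega_j^2Y_j$ groups.

The first step in a group creates a strong cell of level $j$, whose norm is at least $\lambda^32^{-J-1}$. By Claim 3(b), each further step in the group creates a strong cell at least twice as large as the previous one was when created. All these norms are at most $2\Lambda$. A group with $\nu$ members thus satisfies
$$2^\nu\le8\Lambda2^J/\lambda^3\le2^D.$$
Consequently,
$$n_j\le D\Big(1+\frac{2C_1Y_j}{KB_j}\Big).$$
For $j<J$ and $\Gamma\ge30C_1$, it follows that
$$Y_{j+1}\le Y_j+3B_jn_j\le(1+1/D)Y_j+3DB_j.$$
We have $Y_0\le2NM^2\le2B_J$, $\sum_{j<J}B_j\le B_J$ and $(1+1/D)^J\le3$. Hence $Y_J\le15DB_J$, and
$$C_1\omega_J^2Y_J\le15C_1D/K\le\tfrac12.$$
This proves (3.15) and Claim 4.

By Claims 2 and 4, every $n\le N$ satisfies
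$$\|Gx_n\|\ge\frac{\omega_J}2\ge\frac1{2\Gamma^{9/2}D^7\sqrt{2N}}.$$
Since $\Gamma$ depends only on $k$, the number $D$ is at most a constant depending on $k$ times $\log(\Lambda N)$. The theorem follows. ∎

In particular, allowing iterates as large as $\exp(N^{o(1)})$ does not improve the exponent $1/2$. We can also use one mapping for all $k$ and $N$.

**Corollary 3.6.** *There are a firmly nonexpansive mapping $U$ on $\ell^2$ with $Fix(U)=\{0\}$ and a point $x_0$ with the following property. For every $k$, every bounded sequence of $k$-stage steps starting at $x_0$ satisfies*
$$\liminf_{n\to\infty}\ \sqrt n\,(\log n)^8\,\|x_n-Ux_n\|>0.$$
*In particular, this holds for every weakly convergent sequence of such steps.*

*Proof.* For $k,p\ge1$, take the mapping $U_{k,p}$ of Theorem 3.5 with $N=\Lambda=2^p$. Translate its fixed point to $0$, and denote its unit starting vector by $e_{k,p}$. On the Hilbert direct sum, define
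$$(Ux)_{k,p}=\frac1{kp}U_{k,p}(kp\,x_{k,p}),\qquad(x_0)_{k,p}=\frac{e_{k,p}}{kp}.$$
Then $x_0$ is square summable, and $U$ is firmly nonexpansive with $Fix(U)=\{0\}$.

Let $\{x_n\}$ be a sequence of $k$-stage steps with $\|x_n\|\le B$. Its $(k,p)$ component, multiplied by $kp$, is a sequence of $k$-stage steps for $U_{k,p}$. For large $p$, this sequence is bounded by $Bkp\le2^p$. Theorem 3.5 gives
$$\|x_n-Ux_n\|\ge\frac{\mu_k}{kp\,2^{p/2}(p\log4)^7},\qquad n\le2^p.$$
Taking $p=\lceil\log_2n\rceil$ completes the proof. ∎

## 4. Examples

The first example shows that Corollary 3.2 needs both the third vector and a negative weight.

**Example 4.1.** Let $U$ be the rotation of $\mathbb R^2$ by $\theta=N^{-1/2}$, and let $\|x_0\|=1$. Every point on the line through $x$ and $Ux$ has norm at least $\cos(\theta/2)\|x\|$.

If $z$ lies on the segment from $x$ to $Ux$, the triangle with vertices $x,z,Uz$ lies in the convex hull of $x,Ux,U^2x$. Taking inner products with $Ux$ shows that all its points have norm at least $\cos\theta\,\|x\|$.

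Any sequence of steps of these two kinds therefore has $\|x_n\|\ge1-N\theta^2/2=1/2$ for $n\le N$. Hence
$$\min_{n\le N}\|x_n-Ux_n\|\ge\sin(\theta/2)\ge\frac1{3\sqrt N}.$$

The second example shows that no affine mapping can give Corollary 3.6. Its ordering of factors follows the idea of Lebedev and Finogenov [10].

**Example 4.2.** Let $U$ be affine and nonexpansive, with a fixed point $x^*$, and let $N=2^p$. We have
$$\frac1{2N}\sum_{i<2N}z^i=\prod_{j=0}^p\frac{1+z^{2^j}}2.$$
For $0<\phi<\pi$, put
$$P_{m,\phi}(z)=\frac{z^{2m}-2z^m\cos\phi+1}{2-2\cos\phi}.$$
Then $(1+z^{2m})/2=P_{m,\pi/2}$ and $P_{2m,\phi}=P_{m,\pi-\phi/2}P_{m,\phi/2}$. Splitting recursively in this order gives $N$ real factors of degree at most two, each equal to $1$ at $z=1$. Each factor defines a step in the affine hull of $x,Ux,U^2x$.

The first factor in every splitting has nonnegative coefficients, as do the original factors $(1+z^{2^j})/2$. By induction, so does every initial partial product. Thus $\|x_n-x^*\|\le\|x_0-x^*\|$ for all $n$, and
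$$\|x_N-Ux_N\|=\frac{\|x_0-U^{2N}x_0\|}{2N}\le\frac{\|x_0-x^*\|}N.$$

## 5. Conclusions

The proposal of [19] to use a third vector does improve the worst-case order of convergence, provided the new point may leave the triangle while remaining in its plane. Algorithm (3.1) attains the expected best residual $O(1/\sqrt{N\log N})$ for nonexpansive mappings and for monotone Lipschitz variational inequalities. For bounded sequences of $k$-stage steps, no fixed $k$ and no choice of weights improves the exponent $1/2$, although a single stored anchor does [11].

We have not determined the exact power of the logarithm. Our lower bound also leaves open steps that violate the two conditions of Definition 2.1, including extragradient steps with unbounded prediction step sizes, and sequences with no bound on their iterates.
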